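\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Identification of finite-dimensional quantum Markov chains from a single output, without mixing assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the identification of a finite-dimensional quantum Markov chain, in discrete or continuous time, from one copy of its output. The input is pure, none of the output is lost, and collective measurements are allowed. Nothing is assumed about ergodicity, relaxation times, the initial state or the size of the generator. The error is measured by the gap $\Delta$ of the two-sided transition operator, which for mixing chains is locally the quadratic form of the quantum Fisher information. We construct a measurement on an output of duration $n$ which returns a confidence set of level $1-\alpha$ and $\Delta$-diameter at most $C\log(1/\alpha)/n$, with $C$ polynomial in the dimensions. Up to this polynomial factor, the one measurement separates every pair of nearby chains as fast as the best test designed for that pair, when the initial state is unknown. In the $XY$ model with equatorial input it determines a coupling constant $\theta\gtrsim n^{-1/2}$ with the optimal error $\theta/\sqrt{n}$, which is of Heisenberg order $1/n$ when $\theta$ is of order $n^{-1/2}$. The result depends on purity: under depolarising noise of any fixed strength, identification can take longer than pairwise testing by an unbounded factor.
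\end{abstract}
\maketitle

\section{Introduction}

An open quantum system is often accessible only through what it emits. Gu\c{t}\u{a} \cite{Guta} began the asymptotic statistical theory of this situation with a model of atoms crossing a cavity one at a time. He showed that if the dynamics is mixing, the joint state of cavity and outgoing atoms is locally asymptotically normal, and he computed its quantum Fisher information per atom. In his example this information diverges as the coupling tends to zero, where mixing fails and the total information becomes quadratic in time. He left open the treatment of non-mixing chains, and the question whether the quadratic scaling can be achieved.

The theory now covers several parameters \cite{GK1}, continuous time \cite{GM,CBG,GK2} and periodic chains \cite{GKG}, and there are explicit measurements designed to attain the Fisher information \cite{YHP,GG,GGG}. This work is local: it describes the neighbourhood of a reference dynamics, which must first be found. Even for irreducible chains the minimax theory is left for future work in \cite{GKG}. Near a dynamical phase transition, where the Fisher information is largest \cite{MGLG}, the asymptotic regime may set in arbitrarily late. Non-asymptotic guarantees are known for the tomography of matrix product states \cite{Cramer,CC} and of finitely correlated states \cite{Fanizza}. They use many independent preparations, and in the latter case a lower bound on certain singular values.

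This paper addresses the global question. An unknown system of dimension at most $k$ starts in an unknown state, and its output is collected once, for a time $n$. How well can the dynamics be determined if nothing else is known?

There is a natural limit to what can be expected. The overlap between the outputs of two chains $A$ and $B$ is governed by a two-sided transition operator, which is the main tool of \cite{Guta}; see also \cite{Molmer}. Let $\Delta(A,B)$ be its gap. Even an observer who knows that the chain is either $A$ or $B$ needs a time of order $1/\Delta(A,B)$ to decide (Theorem \ref{th.twopoint}). The classical version of $\Delta$ goes back to \cite{Kazakos} and was used for testing in \cite{DDG}. Fully observed classical chains were recently shown to be estimable in the corresponding divergence without mixing assumptions \cite{agnostic}.

In Theorem \ref{th.main} we show that a single measurement reaches this limit for all pairs at once, up to a factor polynomial in the dimensions. It returns a confidence set of $\Delta$-diameter $O(1/n)$, uniformly over all chains and all initial states. In continuous time the uniformity extends to Hamiltonians and jump operators of arbitrary size. In Corollary \ref{cor.estimator} we obtain one measurement which serves every statistical model and does not need to know $k$. Thus finding the order of precision attainable in a given model, regular or singular, reduces to estimating an eigenvalue of a $k^2\times k^2$ matrix. We carry this out for the example of \cite{Guta}, and find that the quadratic scaling is achievable from the output alone when the coupling is of order $n^{-1/2}$.

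The difficulty is that the space of chains is not locally of bounded size at the scale $\Delta\sim1/n$. Already for $k=2$ there are of order $n$ chains at mutual distance of order $1/n$, and in continuous time there are infinitely many. An argument which pays for the logarithm of the number of hypotheses therefore loses a factor $\log n$ in discrete time and gives nothing in continuous time. Theorem \ref{th.noise} shows that this loss really occurs when the output is noisy. To avoid it we cut the output coherently into pieces of variable length. These pieces lie in a finite-dimensional shift-coinvariant subspace of the full Fock space, and we prove that such subspaces can be learned from a bounded number of samples (Theorem \ref{th.fock}).

Sections \ref{sec.chains} and \ref{sec.model} introduce the gap $\Delta$ and the coinvariant subspaces. Section \ref{sec.main} contains the main results and Section \ref{sec.example} the example. The proof of Theorem \ref{th.fock} is in the appendix.

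\section{Distinguishability of quantum Markov chains}\label{sec.chains}

Fix an integer $d\geq2$. We treat discrete and continuous time in parallel.

In \emph{discrete time}, a chain with memory $k$ is a tuple $A=(A_1,\dots,A_d)$ of $k\times k$ matrices with $\sum_iA_i^*A_i=\one$. For $d$-level atoms prepared in the state $\psi$ and coupled to the system by a unitary $U$, these are $A_i=\langle i|U|\psi\rangle$. A \emph{record} is a word $w=i_1\dots i_n$. Its duration is $|w|=n$, and $A_w:=A_{i_n}\cdots A_{i_1}$.

In \emph{continuous time}, with $d-1$ fields in the vacuum, a chain is a tuple $A=(G,J_1,\dots,J_{d-1})$ of $k\times k$ matrices with $G+G^*+\sum_iJ_i^*J_i=0$. A record $w=(t_0,i_1,t_1,\dots,i_q,t_q)$ is a list of waiting times and jump labels. Its duration is $|w|=t_0+\dots+t_q$, and
$$
A_w:=e^{t_qG}J_{i_q}\cdots e^{t_1G}J_{i_1}e^{t_0G}.
$$
In this case $\sum_{|w|=n}$ denotes summation over $q$ and the labels, together with integration over the jump times.

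In both cases let $\Hs_n$ be the space of square summable functions on records of duration $n$. It is $(\mathbb{C}^d)^{\otimes n}$ in discrete time, and the Bosonic Fock space of the interval $[0,n]$ in continuous time. If the system starts in $\varphi$, the joint state at time $n$ is the unit vector $w\mapsto A_w\varphi$ of $\Hs_n\otimes\mathbb{C}^k$. The \emph{output} is its restriction to $\Hs_n$, and mixed initial states are included by linearity. Under concatenation of records, $A_{ww'}=A_{w'}A_w$. Hence, conditionally on any measurement of the output up to some time, the later output is again an output of $A$, from a new initial state. We denote by $\M_k$ the set of all chains with memory at most $k$.

For two chains $A,B$, possibly with different memories, define
$$
T_{AB}^{\,n}(X):=\sum_{|w|=n}A_wXB_w^*.
$$
In discrete time this is the $n$-th power of $T_{AB}(X)=\sum_iA_iXB_i^*$. In continuous time it is the semigroup with generator $\mathcal{L}_{AB}(X)=G^AX+XG^{B*}+\sum_iJ_i^AXJ_i^{B*}$. Our loss function is, respectively,
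$$
\Delta(A,B):=1-\max\{|z|:z\in{\rm spec}\,T_{AB}\},\qquad
\Delta(A,B):=-\max\{{\rm Re}\,z:z\in{\rm spec}\,\mathcal{L}_{AB}\}.
$$
For mixing chains $\Delta$ vanishes only when $A$ and $B$ differ by a change of basis and an unobservable phase \cite{GK1,GK2}. For a smooth mixing family with quantum Fisher information $F(\theta)$ per unit time, the eigenvalue expansion in \cite{Guta} reads
$$
\Delta(A^\theta,A^{\theta'})=\tfrac18F(\theta)(\theta-\theta')^2+o\left((\theta-\theta')^2\right).
$$
Two reducible chains with a common irreducible component have $\Delta=0$. This is as it should be, since the system may have started in that component. The following elementary bound, in the spirit of \cite{Molmer}, gives the operational meaning of $\Delta$ in general.

\begin{thm}\label{th.twopoint}
Let $r=1-\Delta(A,B)$ in discrete time and $r=e^{-\Delta(A,B)}$ in continuous time. There are initial states for which the outputs $\rho^A_n,\rho^B_n$ have fidelity $\|\sqrt{\rho_n^A}\sqrt{\rho_n^B}\|_1\geq r^n$ for all $n$. If $\Delta(A,B)\leq1/2$, then any test between $A$ and $B$ which errs with probability at most $\alpha$ for all initial states requires
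$$
n\,\Delta(A,B)\geq\tfrac14\log\frac1{4\alpha}.
$$
\end{thm}

\begin{proof}
Take an eigenvector $X$ for the eigenvalue defining $\Delta$, with $\|X\|_1=1$. Write $X=xy^*$ with $x,y$ of unit Hilbert--Schmidt norm. The vectors $w\mapsto A_wx$ and $w\mapsto B_wy$ purify the outputs from the initial states $xx^*$ and $yy^*$. By Uhlmann's theorem the fidelity is at least $|\Tr(Z\,T^{\,n}_{AB}(X))|$ for every contraction $Z$, hence at least $\|T^{\,n}_{AB}(X)\|_1=r^n$. A test with errors at most $\alpha$ forces the fidelity to be at most $2\sqrt\alpha$. Finally $r\geq e^{-2\Delta}$ when $\Delta\leq1/2$.
\end{proof}

\section{Model spaces}\label{sec.model}

Let $\F$ be the full Fock space, with orthonormal basis $e_w$ indexed by all finite words in $d$ letters. The left and right shifts are the isometries $L_ie_w=e_{iw}$ and $R_ie_w=e_{wi}$. A \emph{model space} is a finite-dimensional subspace $K\subset\F$ which is invariant under all $L_i^*$. It is \emph{two-sided} if it is also invariant under all $R_i^*$. We write $P_K$ for the orthogonal projection onto $K$. The vectors of model spaces are the square summable noncommutative rational series \cite{JMS}.

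The model spaces of a given dimension do not form a totally bounded set. Nevertheless the one which best fits an arbitrary state can be found from a bounded number of copies.

\begin{thm}\label{th.fock}
For $D\geq1$ and $0<\epsilon<1$ there are an integer $N$, bounded by a polynomial in $d,D,1/\epsilon$, and a measurement on $\F^{\otimes N}$ with the following property. The measurement has countably many outcomes, each a model space $\hat K$ of dimension at most $D$. For every state $\sigma$ on $\F$, its outcome on $\sigma^{\otimes N}$ satisfies, with probability at least $0.98$,
$$
\Tr(\sigma P_{\hat K})\geq\sup\{\Tr(\sigma P_K):K\text{ a model space},\ \dim K\leq D\}-\epsilon.
$$
\end{thm}

The proof is given in the appendix. We will use the theorem in the following form.

\begin{cor}\label{cor.vector}
There is a measurement on ${\rm poly}(d,D,1/\epsilon)$ copies of $\sigma$, with countably many outcomes, which returns a unit vector $\hat v\in\F$ with the following property. If $\sigma$ is supported on a model space of dimension at most $D$, then with probability at least $0.97$,
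$$
\langle\hat v,O\hat v\rangle\leq D\left(\Tr(\sigma O)+\epsilon\right)\qquad\text{for all }0\leq O\leq\one.
$$
\end{cor}

\begin{proof}
Theorem \ref{th.fock} with accuracy $\epsilon^2/64$ gives a space $\hat K$ such that the normalised compression of $\sigma$ to $\hat K$ is within $\epsilon/4$ of $\sigma$ in trace norm. Finite-dimensional tomography on further copies then gives a state $\hat\sigma$ on $\hat K$ with $\|\hat\sigma-\sigma\|_1\leq\epsilon$, with probability at least $0.99$. A leading eigenvector $\hat v$ of $\hat\sigma$ satisfies $|\hat v\rangle\langle\hat v|\leq D\hat\sigma$.
\end{proof}

In discrete time $\F=\bigoplus_{t\geq0}\Hs_t$ is the space of functions on records of all durations. The corresponding space in continuous time is
$$
\int^\oplus\Hs_t\,dt=\bigoplus_{q\geq0}L^2(\mathbb{R}_+)^{\otimes(q+1)}\otimes(\mathbb{C}^{d-1})^{\otimes q},
$$
and we identify it with $\F$ as well. Let $\phi_0,\phi_1,\dots$ be the real orthonormal Laguerre basis of $L^2(\mathbb{R}_+)$, with signs chosen so that $\int_0^\infty e^{st}\phi_a(t)dt=\sqrt2\,(1+s)^a(1-s)^{-a-1}$. We identify the basis vector with waiting-time factors $\phi_{a_0},\dots,\phi_{a_q}$ and labels $i_1,\dots,i_q$ with the word $d^{a_0}i_1d^{a_1}\cdots i_qd^{a_q}$, where $d^a$ stands for $a$ repetitions of the letter $d$.

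In both cases let $\Lambda$ be the operator of multiplication by the duration of a record. For ${\rm Re}\,\zeta>0$ define
$$
E_\zeta(A):=\left\{w\mapsto e^{-\zeta|w|}\,\Tr(YA_w)\ :\ Y\text{ a matrix}\right\}\subset\F.
$$

\begin{lem}\label{lem.E}
If $A\in\M_k$, then $E_\zeta(A)$ is a model space of dimension at most $k^2$.
\end{lem}

\begin{proof}
The functions are square summable because $\sum_{|w|=t}A_w^*A_w=\one$. In discrete time $L_i^*$ replaces $Y$ by $e^{-\zeta}A_iY$. In continuous time put $G'=G-\zeta$ and $S=\sqrt2(1-G')^{-1}$, and define $\tilde A_d=(1+G')(1-G')^{-1}$ and $\tilde A_i=SJ_i$ for $i<d$. The Laguerre coefficient at a word $u$ is $\Tr(SY\tilde A_u)$, and $S$ is invertible, so the same argument applies.
\end{proof}

\section{Main results}\label{sec.main}

The first subsection establishes the uniform confidence sets. The second turns them into an estimator which does not require a bound on the memory. Both results hold in discrete and in continuous time.

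\subsection{Uniform confidence sets}

\begin{thm}\label{th.main}
There is a polynomial $C(d,k)$ with the following property. For every $k\geq1$, every $0<\alpha\leq1/2$ and every duration $n>0$, there is a measurement on $\Hs_n$ with countably many outcomes, each a set $\Cs\subset\M_k$, such that
\begin{enumerate}
\item[(i)] for every $A\in\M_k$ and every initial state, $\mathbb{P}_A(A\in\Cs)\geq1-\alpha$;
\item[(ii)] for every outcome $\Cs$ and all $B,B'\in\Cs$,
$$
\Delta(B,B')\leq\frac{C(d,k)\log(1/\alpha)}{n}.
$$
\end{enumerate}
\end{thm}

The measurement thus distinguishes any two chains $A,B\in\M_k$, with error at most $\alpha$, once $n\Delta(A,B)>C\log(1/\alpha)$. For $\alpha\leq1/16$ and $\Delta\leq1/2$, Theorem \ref{th.twopoint} shows that a test designed for this pair alone needs $n\Delta\geq\frac18\log(1/\alpha)$. The dependence on $n$ and $\alpha$ in (ii) is therefore optimal.

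If each input atom is maximally entangled with an ancilla, the Kraus operators are all $d^2$ blocks of $U/\sqrt d$. The theorem then applies to the whole interaction, with $d^2$ in place of $d$.

\begin{proof}
Steps 1--3 construct a confidence set with coverage $0.9$, and Step 4 treats general $\alpha$. Put $D=k^2$ and $\epsilon=1/(1000D)$, and let $N'$ be the number of copies in Corollary \ref{cor.vector}. Define
$$
N=\lceil200D^2N'/\epsilon\rceil,\qquad m=\frac n{100(N+1)},\qquad m_1=\frac{\epsilon m}{100}.
$$
We will obtain the diameter bound $10D/m_1={\rm poly}(d,k)/n$. In discrete time $\Delta\leq1$, so if $m_1<2$ we can take $\Cs=\M_k$. In that case we may therefore assume $m_1\geq2$. By linearity it suffices to consider a pure initial state $\varphi$.

\emph{Step 1: cutting the output.} Let $\mathbb{T}$ be $\mathbb{Z}$ or $\mathbb{R}$, and let $\nu$ be the probability law on $\{t\in\mathbb{T}:t\geq0\}$ with density proportional to $e^{-t/m}$. Its mean is at most $m$. Embed all the $\Hs_t$ in one space $\Hs_\infty$. In discrete time take $\Hs_\infty=\F$. In continuous time take the Bosonic Fock space of the half-line and extend by the vacuum.

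Draw $t$ from the convolution power $\nu^{*(N+1)}$. If $t>n$, which has probability at most $0.01$, return the empty set. Otherwise apply to the output up to time $t$ the isometry $V_t:\Hs_t\to\F^{\otimes N}\otimes\Hs_\infty$ given by
$$
(V_tf)(w_1,\dots,w_N,w')=c_t^{-1/2}f(w_1\cdots w_Nw'),\qquad|w'|=t-\textstyle\sum_i|w_i|.
$$
Here $c_t$ is the number, or the volume, of the $N$-tuples of durations with sum at most $t$. Thus $V_t$ inserts $N$ cuts in uniform superposition. Discard $\Hs_\infty$ and forget $t$. We analyse the state $\rho$ on $\F^{\otimes N}$ which would result if all values of $t$ were allowed, and add $0.01$ to the failure probability.

Consider the unit vector
$$
\Psi(w_1,\dots,w_{N+1})\propto e^{-\sum_i|w_i|/2m}\,A_{w_{N+1}}\cdots A_{w_1}\varphi
$$
of $\F^{\otimes(N+1)}\otimes\mathbb{C}^k$. In this state the durations are independent with law $\nu$, and each factor $\F$ is supported on $E_{1/2m}(A)$. Embed the last factor $\F$ in $L^2(\mathbb{T})\otimes\Hs_\infty$, with $L^2(\mathbb{T})$ holding $|w_{N+1}|$. Let $\Omega$ be the unitary which adds $|w_1|+\dots+|w_N|$ to this register.

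The component of $\Omega\Psi$ at the register value $t$ is $V_t\otimes\one$ applied to the joint state at time $t$, multiplied by the square root of the density of $\nu^{*(N+1)}$. So $\rho$ is the restriction of $\Omega\Psi$ to $\F^{\otimes N}$. After a Fourier transform of the register, with dual variable $\vartheta$, the unitary $\Omega$ becomes $(e^{-i\vartheta\Lambda})^{\otimes N}$. Taking the partial trace in this representation gives
\begin{equation}\label{eq.mixture}
\rho=\int\rho_\vartheta\,\pi(d\vartheta),\qquad\rho_\vartheta\text{ supported on }E_{1/2m+i\vartheta}(A)^{\otimes N},
\end{equation}
for a probability measure $\pi$. The phase $\vartheta$ is unknown, but it is common to all the pieces.

\emph{Step 2: the confidence set.} Permute the $N$ pieces at random, apply the measurement of Corollary \ref{cor.vector} to $N'$ of them, and let $\hat v$ be the outcome. If $\|e^{-\Lambda/m_1}\hat v\|>1/20$, return the empty set. Otherwise return
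$$
\Cs=\left\{B\in\M_k:\ {\rm dist}\big(\hat v,E_\zeta(B)\big)\leq1/20\text{ for some $\zeta$ with }{\rm Re}\,\zeta=1/2m\right\}.
$$

To bound the coverage we use the finite de Finetti theorem \cite[Theorem II.7]{CKMR}: the $N'$-site marginal of a permutation invariant state on $(\mathbb{C}^D)^{\otimes N}$ is within trace distance $2D^2N'/N$ of a mixture of states $\sigma^{\otimes N'}$. Here the trace distance is $\frac12\|\cdot\|_1$, and $2D^2N'/N\leq\epsilon/100$. We apply this to each symmetrised $\rho_\vartheta$. The states $\sigma$ in the mixture are then supported on $E=E_{1/2m+i\vartheta}(A)$, which is a model space by Lemma \ref{lem.E}.

Let $O=e^{-2\Lambda/m_1}$. Its expectation on one piece of $\rho$ is $\int e^{-2t/m_1}\nu(dt)\leq m_1/m=\epsilon/100$. The mean of $\Tr(\sigma O)$ over $\vartheta$ and $\sigma$ is thus at most $\epsilon/50$, so $\Tr(\sigma O)\leq\epsilon$ except with probability $0.02$. For such $\sigma$, Corollary \ref{cor.vector} gives, except with probability $0.03$,
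$$
\|(\one-P_E)\hat v\|^2\leq D\epsilon,\qquad\|e^{-\Lambda/m_1}\hat v\|^2\leq2D\epsilon.
$$
Both numbers are smaller than $1/400$, so $A\in\Cs$. The total failure probability is at most $0.01+\epsilon/100+0.02+0.03<0.1$.

\emph{Step 3: the diameter.} Let $B,B'\in\Cs$ with $\Delta:=\Delta(B,B')>0$. Let $v,v'$ be the projections of $\hat v$ onto the corresponding spaces $E_\zeta(B)$ and $E_{\zeta'}(B')$. The function $h(\xi)=\langle v',e^{-\xi\Lambda}v\rangle$ has modulus at most one for ${\rm Re}\,\xi\geq0$, and
\begin{equation}\label{eq.drop}
|h(0)|\geq0.9,\qquad|h(1/m_1)|\leq0.1.
\end{equation}
The contribution to $h(\xi)$ from the records of duration $t$ is $e^{-(\xi+\zeta+\bar\zeta')t}$ times a fixed linear functional of $T^{\,t}_{BB'}$. Hence $h$ is a linear functional of a resolvent on a space of dimension at most $D$. We bound its derivative by the Bernstein--Walsh argument. Put $s=\Delta/4D$.

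In continuous time $h$ is a rational function vanishing at infinity. It has at most $D$ poles $z_a$, counted with multiplicity, and ${\rm Re}\,z_a\leq-\Delta$. The maximum principle in the left half-plane gives $|h(\xi)|\leq\prod_a|\xi+\bar z_a|/|\xi-z_a|$ there. For $-s\leq{\rm Re}\,\xi\leq0$ each factor is at most $(\Delta+s)/(\Delta-s)$.

In discrete time write $x=e^{-\xi}$. Then $h=p(x)/\prod_a(1-z_ax)$, where there are at most $D$ factors, $|z_a|\leq1-\Delta$, and $\deg p$ is smaller than the number of factors. The maximum principle outside the unit disc gives $|h|\leq\prod_a|x-\bar z_a|/|1-z_ax|$ there. For $1\leq|x|\leq1+s$ each factor is at most $(|x|-|z_a|)/(1-|z_ax|)\leq(\Delta+s)/(\Delta-s)$.

In both cases $|h|\leq\left(\frac{4D+1}{4D-1}\right)^D\leq2$ on the enlarged half-plane or disc. Cauchy's estimate gives $|h'(\xi)|\leq2/s=8D/\Delta$ for real $\xi\geq0$. With \eqref{eq.drop} this yields $0.8\leq8D/(\Delta m_1)$, that is, $\Delta\leq10D/m_1$.

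\emph{Step 4: small error probabilities.} Divide the output into $\ell=\lceil2\log(1/\alpha)\rceil$ segments of duration $n/\ell$, rounded down in discrete time. If the rounded duration is zero, (ii) holds with $\Cs=\M_k$. Otherwise construct a set as above from each segment, and let $\Cs$ consist of the chains which lie in more than half of these sets.

Any two members of $\Cs$ lie in a common set, which proves (ii). Conditionally on the earlier outcomes, each segment is an output of $A$, so its set misses $A$ with probability at most $0.1$. The Chernoff bound shows that half or more of the sets miss $A$ with probability at most $(2\sqrt{0.1\cdot0.9})^\ell=0.6^\ell\leq\alpha$.
\end{proof}

\subsection{A universal estimator}

By a \emph{model} we mean any set $\mathcal{A}$ of chains with finite memory. It need not be smooth or compact, and its memories need not be bounded.

\begin{cor}\label{cor.estimator}
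There are a polynomial $C'(d,k)$ and, for each $n$, a measurement on $\Hs_n$ depending only on $d$ and $n$, with the following property. For every model $\mathcal{A}$ there is an estimator $\hat A\in\mathcal{A}$, a function of the outcome, such that
$$
\mathbb{E}_A\,\Delta(A,\hat A)\leq\frac{C'(d,k)}n
$$
for every $k$, every $A\in\mathcal{A}\cap\M_k$ and every initial state.\footnote{The proof bounds the loss by a measurable function of the outcome. For models so irregular that $\hat A$ is not measurable, $\mathbb{E}_A$ is the outer expectation.}
\end{cor}

\begin{proof}
Take consecutive segments of durations $n/2i^2$ for $i\geq1$, rounded down in discrete time. On the $i$-th segment apply Theorem \ref{th.main} with memory bound $i$ and $\alpha=e^{-i}$. For an empty segment take $\Cs_i=\M_i$. We may assume $C\geq1$, and then $\Cs_i$ has diameter at most $4i^3C(d,i)/n$.

For a chain $B$ let $I(B)\leq\infty$ be the least index such that $B\in\Cs_i$ for all $i\geq I(B)$. Choose $\hat A\in\mathcal{A}$ to minimise $I$. For the true chain, $\mathbb{P}_A(I(A)>i)\leq2e^{-i}$ whenever $i\geq k$. Both $A$ and $\hat A$ belong to $\Cs_{I(A)}$, so $\Delta(A,\hat A)\leq4I(A)^3C(d,I(A))/n$. The expectation of the numerator is bounded by a polynomial in $d$ and $k$.
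\end{proof}

\section{Example}\label{sec.example}

Let $d=k=2$, label the letters by $0$ and $1$, and consider the chains
\begin{equation}\label{eq.telegraph}
A_0=\sqrt{1-\gamma}\;e^{i\omega\sigma_z/2},\qquad A_1=\sqrt\gamma\;\sigma_x.
\end{equation}
For two of them put $a=\sqrt{(1-\gamma)(1-\gamma')}$ and $b=\sqrt{\gamma\gamma'}$. The two-sided transition operator preserves the diagonal and the off-diagonal matrices, and its eigenvalues are
\begin{equation}\label{eq.eigen}
a\cos x\pm\sqrt{b^2-a^2\sin^2x},\qquad x\in\left\{\frac{\omega-\omega'}2,\frac{\omega+\omega'}2\right\}.
\end{equation}
If $\gamma=\gamma'$ is small and the frequencies lie on a grid of spacing $10\gamma$ in $[\pi/4,\pi/2]$, all pairs have $\Delta=1-\sqrt{1-2\gamma}$. For $\gamma\sim1/n$ this is the large equidistant family mentioned in the introduction. In continuous time the chains $G=(i\omega\sigma_z-\gamma)/2$, $J=\sqrt\gamma\sigma_x$ with $\omega\in2\gamma\mathbb{N}$ form an infinite family with $\Delta=\gamma$.

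\subsection{Heisenberg scaling in the $XY$ model}

The example of \cite{Guta} has $U_\theta=\exp[\theta(\sigma_+\otimes\sigma_--\sigma_-\otimes\sigma_+)]$. Take $0\leq\theta\leq\pi/2$ and the input $(|0\rangle+|1\rangle)/\sqrt2$. In the atomic basis $(|0\rangle\pm|1\rangle)/\sqrt2$ the Kraus operators are
$$
\cos\tfrac\theta2\;e^{i\theta\sigma_y/2},\qquad\sin\tfrac\theta2\left(\sin\tfrac\theta2\,\sigma_z-\cos\tfrac\theta2\,\sigma_x\right).
$$
A change of basis of the system brings them to the form \eqref{eq.telegraph} with $\gamma=\sin^2(\theta/2)$ and $\omega=\theta$.

Here $a\geq1/2$, $b\leq\theta\theta'/4$ and $a+b=\cos((\theta-\theta')/2)$. If $a|\sin x|\geq b$, the eigenvalues \eqref{eq.eigen} have modulus at most $a$. Otherwise their modulus is at most $a+b-a^2\sin^2x/2b$. For an absolute constant $c>0$ we obtain
\begin{equation}\label{eq.xy}
\Delta(\theta,\theta')\geq c\,\min\left\{\theta^2+\theta'^2,\ \frac{(\theta-\theta')^2}{\theta\theta'}\right\}.
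\end{equation}
Conversely, if $|\theta-\theta'|\leq c\theta^2$ with $c$ small, the eigenvalues for $x=(\theta-\theta')/2$ are real, and the larger one is at least $a\cos x+b-x^2/b$. Then $\Delta(\theta,\theta')\leq c^{-1}(\theta-\theta')^2/\theta^2$.

Fix $\alpha<1/4$, and let $\hat\theta$ be any parameter whose chain lies in the confidence set. By \eqref{eq.xy} and Theorem \ref{th.main} there are constants $c_1,c_2$, depending only on $\alpha$, such that for every initial state
$$
\mathbb{P}_\theta\left(|\hat\theta-\theta|\leq\frac{c_2\,\theta}{\sqrt n}\right)\geq1-\alpha\qquad\text{for all }\quad\frac{c_1}{\sqrt n}\leq\theta\leq\frac\pi2.
$$
By Theorem \ref{th.twopoint} and the converse bound, the order $\theta/\sqrt n$ is optimal throughout this range. When $\theta$ is of order $n^{-1/2}$ the error is of order $1/n$. It is shown in \cite{Guta} that for $\theta$ of order $1/n$ the quadratic information stays in the system. We see that it reaches the output when $\theta$ is of order $n^{-1/2}$, and can be extracted there without any prior knowledge of $\theta$.

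\subsection{Noisy output}

The same family shows that identification and pairwise testing cease to be comparable when the output is noisy.

\begin{thm}\label{th.noise}
Let every outgoing atom pass through the depolarising channel $\rho\mapsto(1-p)\rho+p\one/2$, where $0<p<1$. There is $c=c(p)>0$ such that for all small $\gamma$ some finite set of chains \eqref{eq.telegraph} has the following properties. Any two of them can be distinguished with error at most $0.1$ from $1/(c\gamma)$ noisy atoms, whatever the initial state. Any measurement which identifies each of them with probability at least $1/2$ needs at least $c\log(1/\gamma)/\gamma$ noisy atoms.
\end{thm}

\begin{proof}
Let $m=\lfloor1/(20\gamma)\rfloor$, and let $\omega$ range over a grid of spacing $10/m$ in $[\pi/4,\pi/2]$. The number $M$ of grid points is of order $1/\gamma$.

Each noisy atom is found in $|1\rangle$ with probability $p/2+(1-p)\gamma$. By subadditivity, the average of the $M$ outputs has entropy at most $nh_2(p/2+(1-p)\gamma)$, where $h_2$ is the binary entropy. The minimal output entropy of the depolarising channel is additive \cite{King}, so each output has entropy at least $nh_2(p/2)$. The Holevo information is therefore at most $n\gamma\log(2/p)$. Fano's inequality gives $\frac12\log M\leq n\gamma\log(2/p)+\log2$, which proves the second claim.

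For the first claim measure $\sigma_x$ on each atom, with outcomes $x_j=\pm1$. In the Heisenberg picture a factor $x_j$ acts on the system by $\mathcal{X}(Y)=(1-p)(A_0^*YA_1+A_1^*YA_0)$. This map has norm at most $2s$, where $s=(1-p)\sqrt{\gamma(1-\gamma)}$. So a product of $q$ distinct outcomes has mean at most $(2s)^q$ in modulus. An unobserved atom acts by a contraction within $2\gamma$ of $Y\mapsto u^*Yu$, where $u=e^{i\omega\sigma_z/2}$. Since $\mathcal{X}(\one)=2s\sigma_xu$ and $\mathcal{X}(\sigma_xu^{2t-1})=2s\cos(t\omega)\one$, we get for $i<j$
$$
\mathbb{E}\,x_ix_j=4s^2\left[\cos((j-i)\omega)+r_{ij}\right],\qquad|r_{ij}|\leq2\gamma(j-i).
$$

Let $Z=m^{-1}\big|\sum_{j\leq m}e^{ij\omega_0}x_j\big|^2$ for a grid point $\omega_0$. The sum $\sum_{i,j\leq m}\cos((j-i)\omega_0)\cos((j-i)\omega)$ is at least $m^2/2$ when $\omega=\omega_0$, and at most $m^2/10$ at the other grid points. The diagonal terms and the $r_{ij}$ contribute at most $m+\gamma m^3\leq m^2/10$. The mean of $Z$ at $\omega_0$ therefore exceeds its mean at any other grid point by at least $0.8s^2m$, which is bounded below by a multiple of $(1-p)^2$. The bound on products gives $\mathbb{E}Z^2=O(1+m\gamma+m^2\gamma^2)=O(1)$.

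These estimates hold for every initial state, and hence conditionally on the past. By Chebyshev's inequality for martingales, the average of $Z$ over $O((1-p)^{-4})$ consecutive windows distinguishes $\omega_0$ from any other given grid point with error at most $0.1$.
\end{proof}

\section{Conclusions and outlook}

When the input is pure and the whole output is available, identifying a finite-dimensional quantum Markov chain takes no longer than distinguishing two given chains, up to a factor polynomial in the dimensions. Slow relaxation and large frequencies affect the attainable precision only through the gap $\Delta$. In particular, the preliminary localisation needed by the asymptotic theory \cite{GK1,GKG} can always be carried out at the rate $\Delta=O(1/n)$.

The polynomial produced by our proof has high degree. Counting parameters suggests that the right order is $dk^2$, and we have not proved this. The measurement is collective, and we make no claim that it can be implemented efficiently. It would be useful to know whether an adaptive version of the coherent absorber schemes \cite{YHP,GG,GGG} has the same uniformity. For noisy outputs Theorem \ref{th.noise} shows that a logarithmic loss can occur, and the general size of the loss remains to be determined.

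\appendix
\section*{Appendix: Proof of Theorem \ref{th.fock}}

We attach to each model space $K$ a test which checks that the state explores every direction of $K$. We show that a nearly best fitting space passes its test, and that for any state only boundedly many well separated spaces pass with appreciable probability. A search among the tests then finds a good space. Inner products are linear in the second argument.

\subsection*{1. Multipliers}

Let $K$ be a model space with orthonormal basis $v_1,\dots,v_j$, where $j\geq1$. Put $L_w=L_{i_1}\cdots L_{i_n}$ and $B_w=L_w^*|_K=B_{i_n}\cdots B_{i_1}$. Then $v(w)=\langle l,B_wv\rangle$ for $v\in K$, where $l=P_Ke_\emptyset$.

The sum $\sum_{|w|=n}\|B_wv\|^2=\sum_{|w|\geq n}|v(w)|^2$ tends to zero. It does so exponentially, because $\sum_{|w|=n}B_w^*B_w$ is obtained by iterating a positive map on a finite-dimensional space. We can therefore define, for $u,v\in K$ and an operator $Y$ on $K$,
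$$
\mathcal{G}(Y)=\sum_wB_wYB_w^*,\qquad\Gamma=\mathcal{G}(\one)\geq\one,\qquad X(u,v)=\sum_w\langle u,B_wv\rangle L_w.
$$
The last series converges in norm when summed by degree, since the $L_w$ of a given degree are isometries with orthogonal ranges. In particular $X(u,v)^*$ leaves every model space invariant. Directly from the definitions, for $v'\in K$,
\begin{align}
L_i^*X(u,v)&=X(u,B_iv)+\langle u,v\rangle L_i^*,\label{eq.I0}\\
X(u,v)^*v'&=\mathcal{G}(|v'\rangle\langle v|)\,u.\label{eq.I1}
\end{align}
Let $g=(g_c)$ be a square summable family in $K$. Write $\|g\|^2=\sum_c\|g_c\|^2$ and $\Gamma_g=\mathcal{G}(\sum_c|g_c\rangle\langle g_c|)$. The product $L_w^*L_{w'}$ vanishes unless one word is a prefix of the other, and $L_w^*L_{wz}=L_z$. Summing over these cases gives
\begin{equation}\label{eq.I2}
\sum_cX(u,g_c)^*X(u,g_c)=X(u,\Gamma_gu)+X(u,\Gamma_gu)^*-\langle u,\Gamma_gu\rangle\one.
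\end{equation}
Let $M=\Gamma_g\Gamma^{-1}$. It is similar to the positive operator $\Gamma^{-1/2}\Gamma_g\Gamma^{-1/2}$, and we denote its smallest eigenvalue by $\mu$.

\begin{lem}\label{lem.mult}
We have $\|X(u,v)\|\leq2\|\Gamma u\|\,\|v\|$. If $\mu>0$, then $\|M^{-1}\|\leq44j^{7/2}/\mu$.
\end{lem}

\begin{proof}
For a unit vector $\xi\in\F$ put $a^2=\sum_b\|X(u,v_b)\xi\|^2$, so that $\|X(u,v)\xi\|\leq a\|v\|$. Apply \eqref{eq.I2} to the family consisting of the $g_c$ and the $\sqrt t\,v_b$, where $t>0$. This gives $ta^2\leq2a\|(\Gamma_g+t\Gamma)u\|$, that is,
$$
ta\leq2\|(M+t)\Gamma u\|.
$$
The choice $g=0$, $t=1$ proves the first claim.

Now take $\xi=\Gamma u/\|\Gamma u\|$. By \eqref{eq.I1}, $\Gamma u=\sum_bX(u,v_b)^*v_b$, so $\|\Gamma u\|\leq\sqrt j\,a$. Hence $\|(M+t)^{-1}\|\leq2\sqrt j/t$ for all $t>0$.

The function $p(t)=\det(\one+tM^{-1})\,(M+t)^{-1}$ is a matrix polynomial of degree less than $j$, with $p(0)=M^{-1}$. For $0<t\leq t_1:=\mu/j$ it satisfies $\|p(t)\|\leq2e\sqrt j/t$. Let $S$ be the maximum of $\|p\|$ on $[0,t_1]$. Markov's inequality for polynomials gives $\|p'\|\leq2j^2S/t_1$ on this interval. With $t_0=t_1/4j^2$ it follows that $S\leq2e\sqrt j/t_0+S/2$. Thus $S\leq16e\,j^{7/2}/\mu$.
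\end{proof}

\subsection*{2. Model reduction}

The next lemma is a variant of balanced truncation \cite{Moore}. Its error bound is in the Hilbert space norm, and it does not involve the rate of decay of the $B_w$.

\begin{lem}\label{lem.reduce}
There is a family $g'$ in a model space of dimension at most $j-1$ with $\|g-g'\|^2\leq4j\mu$.
\end{lem}

\begin{proof}
Choose $u$ with $\Gamma_gu=\mu\Gamma u$ and $\langle u,\Gamma u\rangle=1$. The operator $\Pi=\one-|\Gamma u\rangle\langle u|$ is an idempotent of rank $j-1$. Put $B_i'=\Pi B_i$, and define $v'(w)=\langle l,B'_w\Pi v\rangle$ for $v\in K$.

We have $\Gamma_0:=\Pi\Gamma\Pi^*=\Gamma-|\Gamma u\rangle\langle\Gamma u|\leq\Gamma$. From $\Gamma=\one+\sum_iB_i\Gamma B_i^*$ we get $\Gamma_0\geq\Pi\Pi^*+\sum_iB_i'\Gamma_0B_i'^*$. Iterating gives $\sum_wB_w'\Pi\Pi^*B_w'^*\leq\Gamma$, and therefore
$$
\sum_b\|v_b'\|^2\leq\langle l,\Gamma l\rangle=\sum_b\|v_b\|^2=j.
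$$
So the $v'$ belong to $\F$. Since $L_i^*v'=(B_i\Pi v)'$, they form a model space, and its dimension is at most $j-1$.

Let $q(w)=\langle l,B_w'\Gamma u\rangle$. This function is in $\F$ because $q(iw)=(B_i\Gamma u)'(w)$. The telescoping identity
$$
B_w-B'_w\Pi=\sum_{w=xy}B'_y(\one-\Pi)B_x
$$
says that $v-v'=X(u,v)q$. Since $\Gamma_gu=\mu\Gamma u$, the right side of \eqref{eq.I2} for the family $g$ is $\mu$ times the right side for the family $(v_b)$. Consequently
$$
\|g-g'\|^2=\sum_c\|X(u,g_c)q\|^2=\mu\sum_b\|v_b-v_b'\|^2\leq4j\mu.\qedhere
$$
\end{proof}

\subsection*{3. Nearly optimal spaces are non-degenerate}

Put $X_{ab}=X(\Gamma^{-1}v_a,v_b)$. By Lemma \ref{lem.mult}, $\|X_{ab}\|\leq2$. For a state $\sigma$ on $\F$ define
$$
\Phi_K(\sigma)=\frac1{8j^2}\sum_{a,b=1}^jP_KX_{ab}^*\,\sigma X_{ab}P_K.
$$
This is a positive operator on $K$ with trace at most $1/2$, and $\Phi_K$ is completely positive. Let $\lambda_K(\sigma)$ be the smallest eigenvalue of $\Phi_K(\sigma)$. Set
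$$
\tau=\frac\epsilon{8D},\qquad\kappa=\frac{5000D^5}{\tau^2},\qquad\delta=\frac1{(12\kappa)^2},\qquad\lambda=\frac1{32D^2\kappa^2}.
$$
Call $K$ \emph{nearly optimal} for $\sigma$ if $\dim K\leq D$ and $\Tr(\sigma P_K)-\tau\dim K$ is within $\delta$ of its supremum over the model spaces of dimension at most $D$, including the zero space.

\begin{lem}\label{lem.nondeg}
If $K\neq\{0\}$ is nearly optimal for $\sigma$, then $\lambda_K(\sigma)\geq\lambda$.
\end{lem}

\begin{proof}
Write $\sigma=\sum_c|f_c\rangle\langle f_c|$ and $g_c=P_Kf_c$. If $g'$ is any family in a model space of dimension $j'\leq j$, near optimality gives
\begin{equation}\label{eq.opt}
\|f-g'\|^2\geq\|f-g\|^2+\tau(j-j')-\delta.
\end{equation}
For $j'<j$ this implies $\|g-g'\|\geq\sqrt{1+\tau/2}-1\geq\tau/5$, because $\|f-g\|\leq1$ and $\delta\leq\tau/2$. Lemma \ref{lem.reduce} yields $\mu\geq\tau^2/100D$, and Lemma \ref{lem.mult} yields $\|M^{-1}\|\leq\kappa$.

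Next we derive an approximate form of the first order conditions of optimal model reduction \cite{ML}. Fix unit vectors $v,x\in K$ and let $u=\Gamma^{-1}x$. Then $\|u\|\leq1$ and $\|X(u,y)\|\leq2\|y\|$ for $y\in K$. For complex $z$ with $|z|\leq1/4$ define
$$
q=z\big(\one-zX(u,v)\big)^{-1}v,\qquad\iota(y)=y+X(u,y)q.
$$
Then $q=z\,\iota(v)$, and by \eqref{eq.I0}, $L_i^*\iota(y)=\iota(B_iy)+\langle u,y\rangle L_i^*q$. Taking $y=v$ gives $(1-z\langle u,v\rangle)L_i^*q=z\,\iota(B_iv)$. Thus $\iota(K)$ is a model space of dimension at most $j$.

Let $g_c'=\iota(g_c)$ and $h_c=X(u,g_c)v$. Then $\|g'-g\|\leq4|z|$ and $\|g'-g-zh\|\leq8|z|^2$. Inserting these bounds in \eqref{eq.opt} gives $2\,{\rm Re}\,(z\langle f-g,h\rangle)\leq\delta+32|z|^2$. With $|z|^2=\delta/32$ and a suitable phase,
$$
|\langle h,f-g\rangle|\leq6\sqrt\delta=\frac1{2\kappa}.
$$
On the other hand, \eqref{eq.I1} gives $\langle h,g\rangle=\langle v,\Gamma_gu\rangle=\langle v,Mx\rangle$. For the choice $x=M^*v/\|M^*v\|$ this is at least $1/\kappa$, so $|\langle h,f\rangle|\geq1/2\kappa$. Expand $x$ and the $g_c$ in the basis $(v_a)$ and apply the Cauchy--Schwarz inequality:
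$$
\frac1{4\kappa^2}\leq|\langle h,f\rangle|^2\leq\sum_{a,b,c}|\langle X_{ab}v,f_c\rangle|^2=8j^2\langle v,\Phi_K(\sigma)v\rangle.
$$
Since $v$ was an arbitrary unit vector of $K$, the lemma follows.
\end{proof}

\subsection*{4. Few spaces are non-degenerate}

For each $0\leq j\leq D$ choose a maximal family of $j$-dimensional model spaces with $\|P_K-P_{K'}\|\geq\delta/2$ for $K\neq K'$. Let $\mathcal{N}$ be the union of these families. It is countable, and for every $\sigma$ it contains a nearly optimal space.

The following lemma uses the Wold decomposition for isometries with orthogonal ranges \cite{Popescu}. For one letter, the underlying expansion is the generalised orthonormal basis of classical system identification \cite{HVB}.

\begin{lem}\label{lem.cover}
Let $E$ be a two-sided model space of dimension at most $D'$, let $1\leq j\leq D$ and $0<\eta\leq1$. The number of $j$-dimensional $K\in\mathcal{N}$ such that $\|P_Ev\|\geq\eta\|v\|$ for all $v\in K$ is at most $\left(18/\delta\eta^2\right)^{4dD^2D'}$.
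\end{lem}

\begin{proof}
We may assume $E\neq\{0\}$. Let $\theta_1,\dots,\theta_p$ be an orthonormal basis of $W=(\mathbb{C}e_\emptyset\oplus\bigoplus_iR_iE)\ominus E$, so that $p\leq dD'$. We have
$$
P_W=(\one-P_E)-\sum_iR_i(\one-P_E)R_i^*.
$$
Iterating this identity shows that the vectors obtained by appending words to the $\theta_a$ form an orthonormal basis of $E^\perp$. Hence the operators $\Theta_a=\sum_w\theta_a(w)L_w$ are isometries with orthogonal ranges, and $\sum_a\Theta_a\Theta_a^*=\one-P_E$. The homogeneous parts of $\theta_a$ decay exponentially, as do those of the vectors of $E$. So the series converge in norm, and $\Theta_a^*$ leaves every model space invariant.

For a space $K$ as in the statement choose an isometry $V:\mathbb{C}^j\to\F$ with range $K$, and put $S_a=V^*\Theta_a^*V$. Then
$$
V=P_EV+\sum_a\Theta_aVS_a,\qquad\sum_aS_a^*S_a=V^*(\one-P_E)V\leq1-\eta^2.
$$
The column $Z=(P_EV,S_1,\dots,S_p)$ is an isometry from $\mathbb{C}^j$ into the fixed space $E\oplus\mathbb{C}^{jp}$. For a second space $K'$,
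$$
V-V'=\Big[P_E(V-V')+\sum_a\Theta_aV'(S_a-S_a')\Big]+\sum_a\Theta_a(V-V')S_a.
$$
The bracket has norm $\|Z-Z'\|$, and the last sum has norm at most $\sqrt{1-\eta^2}\,\|V-V'\|$. Therefore
$$
\|P_K-P_{K'}\|\leq2\|V-V'\|\leq4\eta^{-2}\|Z-Z'\|.
$$
The operators $Z$ are thus $\delta\eta^2/8$-separated in the unit ball of a normed space of real dimension at most $2j(D'+jp)\leq4dD^2D'$. Comparing volumes proves the lemma.
\end{proof}

\begin{lem}\label{lem.count}
There is $Q\leq{\rm poly}(d,D,1/\epsilon)$ such that, for every state $\sigma$ and $0<x\leq1$, at most $(2/x)^Q$ non-zero spaces $K\in\mathcal{N}$ have $\lambda_K(\sigma)\geq x$.
\end{lem}

\begin{proof}
Fix $j$, let $\mathcal{K}$ be a finite set of $j$-dimensional spaces in $\mathcal{N}$ with $\lambda_K(\sigma)\geq x$, and put $y=x^j$. Let $\omega_K\in K^{\otimes j}$ be the normalised antisymmetric product of a basis of $K$. Then
$$
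y\leq\det\Phi_K(\sigma)=\langle\omega_K,\Phi_K(\sigma)^{\otimes j}\omega_K\rangle.
$$
Expand the right side into $j^{2j}$ terms and select the largest. This gives a vector
$$
\xi_K=2^{-j}\left(X_{a_1b_1}\otimes\dots\otimes X_{a_jb_j}\right)\omega_K\qquad\text{with}\qquad\|\xi_K\|\leq1,\quad\langle\xi_K,\sigma^{\otimes j}\xi_K\rangle\geq y.
$$

By \eqref{eq.I0}, the span $K^+$ of $K$ and the vectors $X(u,v)v'$, with $u,v,v'\in K$, is a model space of dimension at most $2D^3$. The functions $w\mapsto\langle f,L_w^*f'\rangle$ with $f,f'\in K^+$ span a two-sided model space $E_K\supset K^+$ of dimension at most $4D^6$. We have $\xi_K\in E_K^{\otimes j}$.

Let $K'\in\mathcal{K}$. The adjoints of the multipliers attached to $K'$ leave $E_K$ invariant, so
$$
|\langle\xi_K,\xi_{K'}\rangle|\leq\|P_{E_K}^{\otimes j}\,\omega_{K'}\|.
$$
The right side is the product of the singular values of $P_{E_K}|_{K'}$, and is at most the smallest of them. By Lemma \ref{lem.cover}, each row of the Gram matrix of $(\xi_K)_{K\in\mathcal{K}}$ has at most $N_*=(72/\delta y^2)^{16dD^8}$ entries of modulus greater than $y/2$. Bounding the norm of this matrix by its largest absolute row sum gives
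$$
|\mathcal{K}|\,y\leq\Big\|\sum_{K\in\mathcal{K}}|\xi_K\rangle\langle\xi_K|\Big\|\leq N_*+|\mathcal{K}|\,y/2.
$$
So $|\mathcal{K}|\leq2N_*/y$. Summing over $j\leq D$ proves the lemma.
\end{proof}

\subsection*{5. Searching among infinitely many tests}

We need a version of the quantum threshold search of B\u{a}descu and O'Donnell \cite{BO} in which the number of tests is replaced by a bound on how many of them respond. Exponential weights at the scale $\sqrt N$ come from \cite{AR,BO}. We combine them with the square root measurement \cite{HW}.

\begin{lem}\label{lem.search}
Let $0\leq O_i\leq\one$, $i\in\mathbb{N}$, act on a separable Hilbert space, and let $Q\geq1$. There is a measurement on $O(Q^2)$ copies of a state $\rho$ with the following property. Suppose that the numbers $p_i=\Tr(\rho O_i)$ satisfy $p_i\geq3/4$ for some $i$, and $\#\{i:p_i\geq x\}\leq(2/x)^Q$ for all $0<x\leq1$. Then with probability at least $0.99$ the outcome is an index with $p_i\geq1/2$.
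\end{lem}

\begin{proof}
Let $c=10^{-3}$, let $N=\lceil C_0Q^2\rceil$ with a large absolute constant $C_0$, and let $\beta=c/\sqrt N$. Let $\psi$ be a purification of $\rho^{\otimes N}$, and let $\bar O_i$ be the sum of the $N$ copies of $O_i$. In the state $\psi$, $\bar O_i$ is distributed as a sum of independent $[0,1]$-valued variables with mean $p_i$. Define
$$
W_i=e^{\beta\bar O_i}\,\one[\bar O_i\geq N/4],\qquad I=\{i:p_i\geq1/2\},\qquad a_i=e^{\beta Np_i},\qquad a=\sum_{i\in I}a_i.
$$
The set $I$ is finite, and $a\geq e^{3\beta N/4}$.

By the inequalities of Jensen and Hoeffding, the expectation of $e^{t(\bar O_i-Np_i)}$ lies in $[1,e^{Nt^2/8}]$. For $i\in I$ it follows that
$$
\|(W_i-a_i)\psi\|^2\leq a_i^2\left(e^{c^2/2}-1+e^{-N/8}\right)\leq c^2a_i^2.
$$
For $i\notin I$ it follows that $\|W_i\psi\|\leq2e^{\beta N/2}$. We use this for the at most $2^{9Q}$ indices with $p_i\geq2^{-8}$. For the remaining indices the Chernoff bound gives $\mathbb{P}(\bar O_i\geq N/4)\leq(4ep_i)^{N/4}\leq p_i^{N/8}$, so $\|W_i\psi\|\leq e^{\beta N}p_i^{N/16}$. Grouping them dyadically, we find for large $C_0$
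$$
\sum_{i\notin I}\|W_i\psi\|\leq2^{9Q+1}e^{\beta N/2}+e^{\beta N}\sum_{r\geq8}2^{(r+2)Q-rN/16}\leq c^2a.
$$

Let $V_m$ be the operator $x\mapsto(W_i^{1/2}x)_{i\leq m}$ into the infinite direct sum. Write its polar decomposition as $V_m=U_mS_m^{1/2}$, where $S_m=\sum_{i\leq m}W_i$. For $m\geq\max I$ the estimates above give $\|(S_m-a)\psi\|\leq2ca$. Since $|\sqrt s-\sqrt a|\leq|s-a|/\sqrt a$, we get $\|U_m\psi-a^{-1/2}V_m\psi\|\leq2c$.

The vector $\chi=a^{-1/2}(W_i^{1/2}\psi)_{i\in I}$ satisfies $\|\chi\|^2\geq1-c$ and $\|a^{-1/2}V_m\psi-\chi\|\leq c$. Thus $\|U_m\psi-\chi\|\leq3c$. Let $U$ be a weak limit point of the contractions $U_m$. It does not depend on $\rho$, and $\|U\psi-\chi\|\leq3c$.

Measure the operators $U^*\Pi_iU$, where $\Pi_i$ projects onto the $i$-th summand, and assign the remainder $\one-U^*U$ to an arbitrary index. The outcome lies in $I$ with probability at least $(\sqrt{1-c}-3c)^2>0.99$.
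\end{proof}

\subsection*{6. The measurement}

Let $K\in\mathcal{N}$ have dimension $j\geq1$. The channel $\sigma\mapsto\Phi_K(\sigma)\oplus(1-\Tr\,\Phi_K(\sigma))$ produces a state $\varrho$ in dimension $q=j+1$ whose smallest eigenvalue is $\lambda_K=\lambda_K(\sigma)$. On $N_1$ copies of $\varrho$ we perform the rank test of \cite{OW}: measure the Young diagram in the Schur--Weyl decomposition, and accept if it has $q$ rows.

A state of rank less than $q$ is never accepted. As $\varrho\geq(1-\lambda_K)\varrho'$ for such a state $\varrho'$,
\begin{equation}\label{eq.sound}
\mathbb{P}(\text{accept})\leq1-(1-\lambda_K)^{N_1}\leq N_1\lambda_K.
\end{equation}
In the other direction, a diagram with row lengths $\mathbf{n}$ has probability at most $(N_1+1)^{q(q-1)/2}e^{-N_1H}$, where $H$ is the relative entropy of $\mathbf{n}/N_1$ with respect to the ordered spectrum of $\varrho$ \cite{HM,CM}. If the last row is empty, then $H\geq-\log(1-\lambda_K)\geq\lambda_K$. The test therefore rejects with probability at most $(N_1+1)^{q^2}e^{-N_1\lambda_K}$. We choose $N_1\leq{\rm poly}(D,1/\epsilon)$ so that this is at most $1/8$ whenever $\lambda_K\geq\lambda$. For $K=\{0\}$ the rank test always accepts, by convention.

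For each level $s\in\frac\epsilon4\mathbb{Z}\cap[0,1]$ define a test $O_{K,s}$ on $N_1+N_2$ copies of $\sigma$. It accepts if the rank test accepts and, in addition, measuring $P_K$ on the other $N_2$ copies gives a frequency of at least $s-\epsilon/8$. Here $N_2=O(\epsilon^{-2})$ is chosen so that the frequency is within $\epsilon/8$ of $\Tr(\sigma P_K)$ with probability at least $7/8$.

By \eqref{eq.sound} and Lemma \ref{lem.count}, for each $s$ at most $1+(2N_1/x)^Q\leq(2/x)^{Q'}$ of these tests accept with probability at least $x$, where $Q'\leq{\rm poly}(d,D,1/\epsilon)$. For each level we apply Lemma \ref{lem.search} to $(O_{K,s})_{K\in\mathcal{N}}$ on fresh copies, and obtain one candidate space. On further copies we estimate $\Tr(\sigma P_K)$ to within $\epsilon/8$ for all the candidates, with probability at least $0.99$. We return the candidate with the largest estimate. The total number of copies is polynomial in $d$, $D$ and $1/\epsilon$.

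Let $s_*$ be the supremum in Theorem \ref{th.fock}, and let $K_0\in\mathcal{N}$ be nearly optimal. Then $\Tr(\sigma P_{K_0})\geq s_*-D\tau-\delta\geq s_*-\epsilon/4$. Let $s$ be the largest level not exceeding $\Tr(\sigma P_{K_0})$, so that $s\geq s_*-\epsilon/2$. By Lemma \ref{lem.nondeg}, the test $O_{K_0,s}$ accepts with probability at least $3/4$.

With probability at least $0.99$, the candidate $K$ found at this level is therefore accepted with probability at least $1/2$. This forces $\Tr(\sigma P_K)\geq s-\epsilon/4\geq s_*-3\epsilon/4$. The final selection loses at most $\epsilon/4$, and the theorem is proved. \qed

\end{document}
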